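\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathrm{G}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{Inequalities of type Dzhaparidze and van Zanten\\
with a truncation level chosen from the data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inequalities of Freedman, of Dzhaparidze and van Zanten, and of Fan, Grama and Liu
(\emph{Statistics}, 2017) bound the tail of a supermartingale by Bennett's function
$B_1(x,y,v)$, where the truncation level $y$ is fixed in advance. We prove that the level
may be lowered after the trajectory has been observed. Our first inequality is explicit,
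holds simultaneously for all levels in an interval, and becomes the inequality of Fan, Grama
and Liu when the interval is a point. The second shows that the cost of this uniformity is at
most an absolute constant, even over all levels in $[0,\infty)$, and that the bound still
gains Talagrand's missing factor. Finally, we compute the best constant as the tail
probability tends to zero. It is about $0.458$, so that for small probabilities Bennett's
bound holds unchanged with a data-dependent level. As an application, we obtain a Gaussian
tail bound for square integrable supermartingales corrected by their largest difference.
\end{abstract}

\noindent\textbf{Keywords:} Freedman's inequality; Bennett's inequality; random truncation
level; missing factor; tail probabilities; supermartingales

\smallskip
\noindent\textbf{AMS Subject Classification:} 60G42; 60E15

\section{Introduction}

Many tail estimates used in probability, statistics and sequential learning descend from the
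inequality of Bennett \cite{B62}. For a sum $S_n$ of independent centered random variables
$\xi_i\le y$ with total variance $v^2$, it reads
\[
\PP(S_n\ge x)\le B_1(x,y,v):=\Big(\frac{v^2}{xy+v^2}\Big)^{\frac xy+\frac{v^2}{y^2}}e^{\frac xy},
\qquad x>0 .
\]
We put $B_1(x,0,v)=\exp\{-x^2/(2v^2)\}$.

Freedman \cite{F75} proved the same bound for supermartingales with differences $\xi_i\le y$,
the role of the variance being played by
$\langle S\rangle_k=\sum_{i\le k}\EE(\xi_i^2|\FF_{i-1})$. Dzhaparidze and van Zanten
\cite{DZ01} removed the boundedness assumption for martingales by adding
$\sum_{i\le k}\xi_i^2\ind{|\xi_i|>y}$ to $\langle S\rangle_k$. Fan, Grama and Liu
\cite[Theorem 2.1]{FGL17} then obtained a common refinement of the two results. With
\[
\GG_k^y=\sum_{i=1}^k\Big(\EE(\xi_i^2\ind{\xi_i\le y}|\FF_{i-1})+\xi_i^2\ind{\xi_i>y}\Big),
\]
every square integrable supermartingale starting from $0$ satisfies
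\begin{equation}\label{fgl}
\PP\big(S_k\ge x\text{ and }\GG_k^y\le v^2\text{ for some }k\in[1,n]\big)\le B_1(x,y,v)
\end{equation}
for $x,v>0$ and $y\ge0$. The case $y=0$ goes back to Delyon \cite{D09}.

Two ways of sharpening such bounds are well known. Howard, Ramdas, McAuliffe and Sekhon
\cite{HRMS20} extended them to the probability of crossing a line. For bounded differences
one can also restore a polynomial factor that the exponential method misses: see Talagrand
\cite{T95} for independent summands, Bentkus \cite{Be04} and Pinelis \cite{P06} for
martingales, and Kuchibhotla \cite{K24} for inequalities in Freedman's form.

In all of these statements $y$ is a constant. This is a real restriction, because a good
value of $y$ depends on the differences that actually occur. If $y$ is too small, one large
difference violates the constraint $\GG_k^y\le v^2$. If $y$ is too large, $B_1(x,y,v)$ is
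close to $1$. The closest earlier results with a random level come from the study of bandits.
Lee, Luo, Wei and Zhang \cite{LLWZ20} allow the maximum of a sequence of predictable upper
bounds, and Zimmert and Lattimore \cite{ZL22} allow the largest observed difference. Their
inequalities, which let the variance be random too, are of Bernstein type with enlarged
constants, and contain additional logarithms of the range.

Here we keep $v$ fixed, as in (\ref{fgl}), and show that a random level costs nothing in
Bennett's exponent and requires no logarithm. For $0\le y\le a\le\infty$, $y$ finite, write
\begin{equation}\label{Gay}
\GG_k^{a,y}=\sum_{i=1}^k\Big(\EE(\xi_i^2\ind{\xi_i\le a}|\FF_{i-1})+\xi_i^2\ind{\xi_i>y}\Big).
\end{equation}
Thus $\GG_k^{a,a}=\GG_k^a$, while $\GG_k^{\infty,y}$ is at most the process of Dzhaparidze
and van Zanten. Given $\delta\in(0,1)$ and $v>0$, let $x_y>0$ be the solution of
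\begin{equation}\label{xy}
B_1(x_y,y,v)=\delta .
\end{equation}
The threshold $x_y$ increases with $y$ from $v\sqrt{2\log(1/\delta)}$ to infinity. For
$0\le b\le a$, consider the event
\begin{equation}\label{Gamma}
\Gamma_\delta(b,a)=\big\{S_k\ge x_y\text{ and }\GG_k^{a,y}\le v^2
\text{ for some }k\in[1,n]\text{ and some real }y\in[b,a]\big\}.
\end{equation}
In this notation, (\ref{fgl}) says that $\PP(\Gamma_\delta(a,a))\le\delta$. Theorems
\ref{th1} and \ref{th2} control the larger event $\Gamma_\delta(0,a)$: if
$\delta=B_1(x,a,v)$, then
\begin{equation}\label{intro}
\PP\big(\Gamma_\delta(0,a)\big)\le
\min\bigg\{1+\frac2e\log\Big(1+\frac{xa}{v^2}\Big),\
C\Big(1+\frac{x^2}{v^2+xa}\Big)^{-1/2}\bigg\}\,B_1(x,a,v),
\end{equation}
where $C$ is an absolute constant. Theorem \ref{th3} shows that the best factor in front of
$B_1$ that is valid for all $a$ tends to an explicit constant $c_*<1/2$ as $\delta\to0$. So
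for small $\delta$ we enlarge the event in (\ref{fgl}) and halve the bound at the same time.
The parameter $a$ in the predictable part of (\ref{Gay}) is arbitrary but deterministic.
Theorem \ref{th4} shows that it cannot be chosen from the data as well.

Section \ref{s2} contains the statements and a discussion of their sharpness. Section
\ref{s3} gives an application to sums corrected by their largest term. The four theorems are
proved in Sections \ref{s4}--\ref{s7}.

\section{Main results}\label{s2}

Throughout, $\FF_0\subseteq\dots\subseteq\FF_n$ is a filtration and
$(\xi_i,\FF_i)_{i=1,\dots,n}$ is an adapted real sequence with $\EE\xi_i^2<\infty$ and
$\EE(\xi_i|\FF_{i-1})\le0$. We write $S_k=\xi_1+\dots+\xi_k$ and use the notation
(\ref{Gay})--(\ref{Gamma}), together with
\[
L_y=\log\Big(1+\frac{x_y\,y}{v^2}\Big).
\]
Since $x_y$ is increasing (Lemma \ref{curve}), only the levels
$y\in\{b,\xi_1,\dots,\xi_k\}$ matter in (\ref{Gamma}), so the event is measurable.

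Our first result is an explicit version of (\ref{fgl}) for an interval of levels.

\begin{theorem}\label{th1}
For all $\delta\in(0,1)$, $v>0$ and $0\le b\le a<\infty$,
\begin{equation}\label{eq1}
\PP\big(\Gamma_\delta(b,a)\big)\le\Big(1+\frac2e\,(L_a-L_b)\Big)\,\delta .
\end{equation}
\end{theorem}

For $b=a$ this is exactly (\ref{fgl}). For $b=0$ it is the first bound in (\ref{intro}),
whose prefactor tends to $1$ in the whole range $xa=o(v^2)$. The proof gives the stronger
statement (\ref{line}) below, which is a line-crossing inequality in the sense of
\cite{HRMS20} holding simultaneously in $y$.

The prefactor in (\ref{eq1}) is unbounded as $a\to\infty$. The next theorem replaces it by a
bounded one.

\begin{theorem}\label{th2}
There is an absolute constant $C$ such that, for all $\delta\in(0,1)$, $v>0$ and
$0\le a<\infty$,
\begin{equation}\label{eq2}
\PP\big(\Gamma_\delta(0,a)\big)\le C\Big(1+\frac{x_a^2}{v^2+x_aa}\Big)^{-1/2}\delta .
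\end{equation}
Moreover, $\PP(\Gamma_\delta(0,\infty))\le C\delta$.
\end{theorem}

The order of (\ref{eq2}) is attained already at the single level $y=a$. To see this, take
$v=1$, $a>0$, and suppose that $j=(1+x_aa)/a^2$ is an integer. Let the $\xi_i$ be i.i.d.\ and
centered, with values $a$ and $-1/(na)$. Then $\GG_n^a=1$, and $S_n\ge x_a$ as soon as $j$
terms equal $a$. Let $(N_t)$ denote a Poisson process of rate one. As $n\to\infty$, the
probability of at least $j$ such terms tends to
\begin{equation}\label{lower}
\PP(N_{1/a^2}\ge j)=\delta\sum_{i\ge0}e^{-iL_a}\PP(N_j=j+i)
\ge c\,\Big(1+\frac{x_a^2}{1+x_aa}\Big)^{-1/2}\delta ,
\end{equation}
with an absolute $c>0$. Here we used that $\PP(N_j=j+i)$ is of order $j^{-1/2}$ for
$0\le i\le\sqrt j$, and that $x_a^2/(1+x_aa)=j(1-e^{-L_a})^2$.

We turn to the best constant. Let $P^*(\delta)$ be the supremum of $\PP(\Gamma_\delta(0,a))$
over all $a\in[0,\infty]$, all $v$ and $n$, and all sequences $(\xi_i,\FF_i)$ as above.

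\begin{theorem}\label{th3}
We have
\begin{equation}\label{eq3}
\lim_{\delta\to0}\frac{P^*(\delta)}{\delta}
=c_*:=\sum_{j=1}^\infty\frac{j^j}{(j+1)!}\Big(\frac j{j+1}\Big)^{j(j+1)}<\frac12 .
\end{equation}
Furthermore, there are absolute constants $\delta_0,c_0>0$ such that
\begin{equation}\label{eq4}
\PP\big(\Gamma_\delta(b,a)\big)\le\delta
\end{equation}
in each of the following cases: $\delta\le\delta_0$; $\ \delta\ge1/e$; $\ a<\infty$ and
$L_a-L_b\le c_0$.
\end{theorem}

Numerically, $c_*\approx0.458$. By the third case, for all $x,a,v>0$ the bound (\ref{fgl})
holds unchanged over a nondegenerate interval of levels below $a$, and over all of $[0,a]$
when $xa\le c_0v^2$. The constants $C$, $\delta_0$ and $c_0$ produced by our proofs are
crude, so (\ref{eq1}) is the form to use numerically. We have not decided whether (\ref{eq4})
holds for all $\delta$, $b$ and $a$.

It is natural to ask whether $\GG_k^{a,y}$ can be replaced by $\GG_k^{y}$ in (\ref{Gamma}).
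It cannot, however short the interval of levels is.

\begin{theorem}\label{th4}
Let $0\le b<a<\infty$ and $x,v,\varepsilon>0$. There are an integer $n$ and martingale
differences with $|\xi_i|\le a$ such that
\[
\PP\big(S_k\ge x\text{ and }\GG_k^y\le v^2\text{ for some }k\in[1,n]
\text{ and some }y\in[b,a]\big)\ge1-\varepsilon .
\]
\end{theorem}

\section{Application to sums corrected by their largest term}\label{s3}

When $\xi_i\le y$ for a constant $y$, Freedman's inequality bounds by $e^{-z^2/2}$ the
probability that $S_k\ge zv+z^2y/6$ while $\langle S\rangle_k\le v^2$. Theorem \ref{th2}
allows us to drop the boundedness assumption, to use the largest observed difference in place
of $y$, and to obtain a normal tail. Let $\Phi$ be the standard normal distribution function
and $\xi_k^*=\max\{0,\xi_1,\dots,\xi_k\}$.

\begin{theorem}\label{th5}
There is an absolute constant $C'$ such that, for all $z,v>0$,
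\begin{equation}\label{eq5}
\PP\Big(S_k\ge zv+\frac{z^2}{6}\,\xi_k^*\text{ and }\langle S\rangle_k\le v^2
\text{ for some }k\in[1,n]\Big)\le C'\big(1-\Phi(z)\big).
\end{equation}
This is false if $1/6$ is replaced by a smaller number.
\end{theorem}

\noindent\emph{Proof of Theorem \ref{th5}.}
We may assume $v=1$ and $z\ge1$. For $\alpha,y>0$ we have
$B_1(z+\alpha z^2y,y,1)=\exp\{-\frac12z^2I_\alpha(zy)\}$, where
\[
I_\alpha(w)=\frac2{w^2}\sup_{t\ge0}\big\{t(w+\alpha w^2)-(e^t-1-t)\big\}.
\]
Take $t=w/(1+w/3)$ and use $e^t-1-t<t^2/(2-2t/3)$ for $0<t<3$. This gives $I_{1/6}(w)>1$ for
all $w>0$. As $I_{1/6}$ is continuous and tends to infinity,
$\inf_{w\ge1}I_{1/6}(w)=1+c$ with $c>0$.

Put $\delta=e^{-z^2/2}$ and $a=1/z$. For $y=\xi_k^*$ the last sum in (\ref{Gay}) vanishes.
Separating the cases $\xi_k^*\le a$ and $\xi_k^*>a$, we see that the event in (\ref{eq5}) is
contained in $\Gamma_\delta(0,a)\cup\Gamma_{\delta^{1+c}}(0,\infty)$. Since
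$z\le x_a\le7z/6$, we have $x_a^2/(1+x_aa)\ge z^2/3$. By Theorem \ref{th2}, the probability
is at most $C\delta(\sqrt3/z+\delta^c)$, which is bounded by a constant times $1-\Phi(z)$.

Now let $0<\alpha<1/6$. Since $I_\alpha(w)=1+(2\alpha-\frac13)w+O(w^2)$ as $w\to0$, we can fix
$w$ with $I_\alpha(w)<1$. Use the example leading to (\ref{lower}) with $a=w/z$ and
$x_a=z+\alpha z^2a$, and let $z\to\infty$ along values for which $j$ is an integer. It gives
probabilities of order at least $z^{-1}\exp\{-\frac12z^2I_\alpha(w)\}$, which is not
$O(1-\Phi(z))$.\hfill\qed

\section{Proof of Theorem \ref{th1}}\label{s4}

By scaling, we take $v=1$ in Sections \ref{s4}--\ref{s6}. Set $\ell=\log(1/\delta)$ and
\[
g(t)=e^t-1-t=\sum_{j\ge2}\frac{t^j}{j!},\qquad
h(t)=te^t-e^t+1=\sum_{j\ge2}\frac{(j-1)t^j}{j!}.
\]
Equation (\ref{xy}) becomes $h(L_y)=\ell y^2$, so $y\mapsto L_y$ is an increasing bijection
of $[0,\infty)$. Define $\lambda_y=L_y/y$ and $m_y=g(L_y)/y^2$, with the limiting values
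$\lambda_0=\sqrt{2\ell}$ and $m_0=\ell$. We omit the index $y$ when it is clear. Then
\begin{equation}\label{param}
\lambda^2=\frac{\ell L^2}{h(L)},\qquad m=\frac{\ell\,g(L)}{h(L)},\qquad
\lambda_yx_y=\ell+m_y .
\end{equation}
It is convenient to parametrize the levels by $\sigma_y=\log(\lambda_0/\lambda_y)$. A dot
denotes the derivative with respect to $\sigma$, so that $\dot\lambda=-\lambda$, and
$\int_b^a\cdots\,d\sigma$ denotes integration over $y\in[b,a]$ against $d\sigma_y$.

\begin{lemma}\label{curve}
For all $y\ge0$:
\begin{enumerate}
\item[(i)] $1/3\le d\sigma/dL\le1/2$;
\item[(ii)] $\lambda^2/2\le m\le\ell$, $\ \ell/(1+L)\le m\le2\ell/(1+L)$, and
$\ m\le x_y^2/(1+x_yy)\le2m$;
\item[(iii)] $-m\le\dot m\le-\lambda^2/2$, and $\dot m\ge-m/2$ when $L\ge7$;
\item[(iv)] $\ell\le\lambda_y\dot x_y\le2\ell$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
We have $2\sigma=\log\int_0^12te^{tL}dt$. Hence $2\,d\sigma/dL$ is the mean of the density on
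$[0,1]$ proportional to $te^{tL}$. This mean increases with $L$ and equals $2/3$ at $L=0$,
which proves (i).

Comparing coefficients gives $L^2/2\le g\le h\le(1+L)g\le2h$. Also
$x_y^2/(1+x_yy)=(g(L)+g(-L))/y^2$ and $0\le g(-L)\le g(L)$. This proves (ii).

For (iii) we use the classical fact that a quotient $\sum u_jL^j/\sum w_jL^j$ with $w_j>0$ is
monotone in $L>0$ if $u_j/w_j$ is monotone in $j$, and in the same sense. Indeed, its
derivative has the sign of $\sum_{i<j}(j-i)(u_jw_i-u_iw_j)L^{i+j}$. For
$(m-\lambda^2/4)/\ell=(g-L^2/4)/h$, the ratios of coefficients are
$\frac12,\frac12,\frac13,\frac14,\dots$. Thus $m-\lambda^2/4$ is nonincreasing, that is,
$\dot m\le-\lambda^2/2$. For $(m/\lambda)^2/\ell=g^2/(L^2h)$, the ratios are
\[
\frac{2^j-2j-2}{j(j-1)(j-3)},\qquad j\ge4 .
\]
They start with $\frac12,\frac12,\frac59$. From $j=6$ on, the numerator at least doubles at
each step and the denominator at most doubles. Thus $m/\lambda$ is nondecreasing, that is,
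$\dot m\ge-m$. If $L\ge7$, then
$-d\log m/dL=h'/h-g'/g\le L/(L-1)-1\le1/6$, and (i) gives $\dot m\ge-m/2$.

Finally, (\ref{param}) gives $\lambda\dot x=\ell+m+\dot m$, and (iv) follows.\hfill\qed

\medskip
Fix $0\le b\le a<\infty$. For $y\in[b,a]$ and $z\in\mathbf R$, put
\begin{gather*}
f_y(z)=\exp\big\{\lambda_yz-m_yz^2\ind{z>y}\big\},\qquad
\psi_y(z)=\lambda_yz+m_yz^2\ind{z\le a},\\
\theta(z)=e^{L_z}-e^{L_z-g(L_z)}\ \text{ if }b<z\le a,\qquad \theta(z)=0\ \text{ otherwise.}
\end{gather*}
Note that $\theta(z)$ is the jump of $y\mapsto f_y(z)$ at $y=z$. The next lemma says that every
level below $z$ has enough slack to pay for this jump.

\begin{lemma}\label{point}
For all $y\in[b,a]$ and $z\in\mathbf R$,
\[
f_y(z)+\theta(z)\ind{y<z}\le1+\psi_y(z)\qquad\text{and}\qquad
0\le\theta(z)\le2m_bz^2\ind{z\le a}.
\]
\end{lemma}

\noindent\emph{Proof.}
The cases $z\le y$ and $z>a$ of the first inequality are as in \cite{FGL17}. The former holds
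because $g(t)/t^2$ is increasing on $\mathbf R$. The latter follows from $m\ge\lambda^2/2$ and
$e^{t-t^2/2}\le1+t$ for $t\ge0$.

Let $y<z\le a$. With $z$ fixed, put $e_y=\exp\{\lambda_yz-m_yz^2\}$ and
$\Theta(y)=1+\lambda_yz+m_yz^2-e_y$. By Lemma \ref{curve}(iii),
\[
\dot\Theta=\lambda z(e_y-1)+\dot m z^2(e_y+1)
\le\lambda z(e_y+1)\Big(\tanh\frac{\lambda z-mz^2}2-\frac{\lambda z}2\Big)\le0 .
\]
Hence $\Theta(y)\ge\Theta(z)=\theta(z)$, as required. Lastly, $e^{L-g}\ge1+L-g$ gives
$\theta(z)\le2g(L_z)=2m_zz^2\le2m_bz^2$ for $b<z\le a$.\hfill\qed

\medskip
Write $q_k=\EE(\xi_k^2\ind{\xi_k\le a}|\FF_{k-1})$ and $A_k=q_1+\dots+q_k$. For all $y\ge b$,
including $y>a$, define
\[
V_k(y)=\GG_k^{a,\,y\wedge a},\qquad Z_k(y)=\exp\{\lambda_yS_k-m_yV_k(y)\},\qquad
\widetilde Z_k(y)=Z_{k-1}(y)e^{-m_yq_k},
\]
with $Z_0=1$. As functions of $y$, both $Z_k$ and $\widetilde Z_k$ are right-continuous. They
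have finitely many jumps, all upward and all in $(b,a]$. Between jumps they have the form
$Z=e^{\lambda s-mt}$ with constants $s$ and $t\ge A_k$. By Lemma \ref{curve}(iii), there
\begin{equation}\label{dot}
\dot Z=-Z\big(\log Z+(m+\dot m)t\big)\le-Z\log Z\le\frac2e\sqrt Z .
\end{equation}
Let $\pi_k$ be the measure with mass $Z_k(b)$ at $b$ and mass $Z_k(y)-Z_k(y-)$ at each jump
$y$, and let $W_k$ be its total mass. The corresponding measure for $\widetilde Z_k$ is
$\widetilde\pi_k(dy)=e^{-m_yq_k}\pi_{k-1}(dy)$, which is $\FF_{k-1}$-measurable. On
$\{b<\xi_k\le a\}$ put
\[
D_k=\widetilde Z_k(\xi_k-)-\widetilde\pi_k\big([b,\xi_k)\big)
=\int_b^{\xi_k}\dot{\widetilde Z}_k\,d\sigma ,
\]
and put $D_k=0$ elsewhere. All these variables are bounded, because
$\log f_y\le\max\{L_y,1/2\}$.

\begin{lemma}\label{step}
For $k=1,\dots,n$, we have $\EE\big(W_k-\theta(\xi_k)D_k\,|\,\FF_{k-1}\big)\le W_{k-1}$.
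\end{lemma}

\noindent\emph{Proof.}
On $[b,a]$ we have $Z_k(y)=\widetilde Z_k(y)f_y(\xi_k)$. The second factor is continuous in
$y$, except for a jump $\theta(\xi_k)$ at $y=\xi_k$ when $b<\xi_k\le a$. Therefore
$\pi_k(dy)$ equals $f_y(\xi_k)\widetilde\pi_k(dy)$ plus, in that case, a mass
$\theta(\xi_k)\widetilde Z_k(\xi_k-)$ at $\xi_k$. This remains true if $\xi_k$ is already an
atom of $\widetilde\pi_k$. By Lemma \ref{point},
\[
W_k-\theta(\xi_k)D_k=\int\big(f_y(\xi_k)+\theta(\xi_k)\ind{y<\xi_k}\big)\,\widetilde\pi_k(dy)
\le\int\big(1+\psi_y(\xi_k)\big)\,\widetilde\pi_k(dy).
\]
It remains to use $\EE(\psi_y(\xi_k)|\FF_{k-1})\le m_yq_k$ and
$(1+m_yq_k)e^{-m_yq_k}\le1$.\hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th1}.}
The term $\theta(\xi_k)D_k$ is compensated by
\[
R_k=\frac4e\int_b^a\sqrt{Z_k(y)}\,d\sigma .
\]
Indeed, Lemma \ref{point} gives
$\sqrt{f_y(z)}\le\frac12(1+f_y(z))\le1+\frac12\psi_y(z)-\frac12\theta(z)\ind{y<z}$. By
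(\ref{dot}), $D_k\le\frac2e\int_b^{\xi_k}\widetilde Z_k^{1/2}d\sigma$ when $b<\xi_k\le a$. Hence
\[
R_k+\theta(\xi_k)D_k\le\frac4e\int_b^a\sqrt{Z_{k-1}(y)}\,e^{-m_yq_k/2}
\Big(1+\frac12\psi_y(\xi_k)\Big)\,d\sigma .
\]
The conditional expectation of the right-hand side is at most $R_{k-1}$. Together with Lemma
\ref{step}, this shows that $W_k+R_k$ is a nonnegative supermartingale. By Lemma
\ref{curve}(i), its initial value is
\begin{equation}\label{init}
W_0+R_0=1+\frac4e(\sigma_a-\sigma_b)\le1+\frac2e(L_a-L_b).
\end{equation}
For $y\in[b,a]$, (\ref{dot}) gives
$Z_k(y)=\pi_k([b,y])+\int_b^y\dot Z_k\,d\sigma\le W_k+R_k$. Ville's maximal inequality for
nonnegative supermartingales now yields
\begin{equation}\label{line}
\PP\big(\lambda_yS_k-m_y\GG_k^{a,y}\ge\ell\text{ for some }k\text{ and some }y\in[b,a]\big)
\le\Big(1+\frac2e(L_a-L_b)\Big)\delta .
\end{equation}
Since $\lambda_yx_y-m_y=\ell$, this event contains $\Gamma_\delta(b,a)$.\hfill\qed

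\section{Proof of Theorem \ref{th2}}\label{s5}

We keep the notation of Section \ref{s4}. Call $[b,a]$ a \emph{block} if either $L_a\le7$, or
$L_b\ge7$ and $1+L_a\le2(1+L_b)$. We first show that $W$ has bounded expectation on a block.
We then gain a factor $m_a^{-1/2}$, which makes the sum over blocks converge.

\begin{lemma}\label{Wlem}
For every $k$,
\begin{equation}\label{Wpath}
\sup_{y\ge b}Z_k(y)\le1+W_k\qquad\text{and}\qquad
\int_b^\infty Z_k\log^+Z_k\,d\sigma\le W_k .
\end{equation}
If $[b,a]$ is a block, then $\EE W_\tau\le17$ for every stopping time $\tau\le n$.
\end{lemma}

\noindent\emph{Proof.}
For $c>0$, the initial value and the jumps of $(Z_k-c)^+$ do not exceed those of $Z_k$. Hence
\begin{equation}\label{cut}
(Z_k(y)-c)^+\le\pi_k([b,y])+\int_b^y\dot Z_k\ind{Z_k>c}\,d\sigma ,
\end{equation}
and likewise for $\widetilde Z_k$ and $\widetilde\pi_k$. Taking $c=1$ and using (\ref{dot}),
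we obtain (\ref{Wpath}).

If $L_a\le7$, then $\EE W_\tau\le1+14/e$ by (\ref{init}). For a block of the second kind,
Lemma \ref{curve} gives $m_b\le4m_a$, and $m+\dot m\ge m_a/2$ on $[b,a]$. Take
$c=e^{-m_aA_k/2}$. By the equality in (\ref{dot}), $\dot{\widetilde Z}_k\le0$ at the points of
$[b,a]$ where $\widetilde Z_k>c$. Letting $y\uparrow\xi_k$ in (\ref{cut}) for
$\widetilde Z_k$, we get $D_k\le c$. Lemmas \ref{point} and \ref{step} then give
\[
\EE(W_k|\FF_{k-1})\le W_{k-1}+2m_bq_ke^{-m_aA_k/2}.
\]
Since $\sum_kq_ke^{-m_aA_k/2}\le\int_0^\infty e^{-m_at/2}dt=2/m_a$, we conclude that
$\EE W_\tau\le1+4m_b/m_a\le17$.\hfill\qed

\medskip
The next two lemmas concern one fixed level. They adapt the method of Bentkus \cite{Be04} and
Pinelis \cite{P06}, in which the exponential is replaced by a truncated power. Let
$\phi(w)=((1+w/3)^+)^3$, and let $(N_t)$ be a Poisson process of rate one. For $y>0$ define
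\[
F_y(s,r)=\EE\,\phi\big(\lambda_y(s+yN_{r/y^2}-r/y-x_y)\big)\quad\text{if }r\ge0,\qquad
F_y(s,r)=0\quad\text{if }r<0 .
\]
By Jensen's inequality,
\begin{equation}\label{jensen}
F_y(s,r)\ge\phi(\lambda_y(s-x_y)),\qquad r\ge0 .
\end{equation}

\begin{lemma}\label{Flem}
For $y\ge b$, $y>0$, the process $F_y(S_k,1-V_k(y))$ is a nonnegative supermartingale.
\end{lemma}

\noindent\emph{Proof.}
Write $F=F_y$, and let primes denote derivatives in $s$. The functions $\phi,\phi',\phi''$ are
nonnegative, nondecreasing and convex. So $F,F',F''$ have the same properties in $s$, and by
Jensen's inequality they are nondecreasing in $r\ge0$. For $r\ge0$,
\[
Q(s,r):=\partial_rF(s,r)=\frac{F(s+y,r)-F(s,r)-yF'(s,r)}{y^2}
=\int_0^1(1-t)F''(s+ty,r)\,dt .
\]
Thus $Q\ge F''/2$, and $Q$ is nondecreasing in $r$. For $z\le y$, Taylor's formula gives
\begin{equation}\label{small}
F(s+z,r)\le F(s,r)+zF'(s,r)+z^2Q(s,r).
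\end{equation}
For $0\le z\le\sqrt r$, the convexity of $F'$ gives
\[
\frac d{dz}F(s+z,r-z^2)\le F'(s+z,r-z^2)-zF''(s+z,r-z^2)\le F'(s,r-z^2)\le F'(s,r).
\]
Hence
\begin{equation}\label{big}
F(s+z,r-z^2)\le F(s,r)+zF'(s,r),\qquad z\ge0,
\end{equation}
the case $z>\sqrt r$ being trivial.

Now take $s=S_{k-1}$ and $r=1-V_{k-1}(y)-q_k$. If $r<0$, the process vanishes at time $k$.
Otherwise, apply (\ref{small}) when $\xi_k\le y\wedge a$ and (\ref{big}) when
$\xi_k>y\wedge a$. We get
\[
\EE\big(F(S_k,1-V_k(y))\,|\,\FF_{k-1}\big)\le F(s,r)+q_kQ(s,r)\le F(s,r+q_k),
\]
and the last term is the value of the process at time $k-1$.\hfill\qed

\medskip
Let $\chi(w)=e^{-w}\phi(w)$. This function is unimodal with strict maximum $\chi(0)=1$, it
vanishes for $w\le-3$, and its integral is $2e^3/9<5$. For $0\le r\le1$ put
$u=\lambda s-m(1-r)$ and $\mu=re^L/y^2$. Exponential tilting of the Poisson law and
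(\ref{param}) give
\begin{equation}\label{tilt}
F_y(s,r)=\delta e^u\,\EE\chi(X),\qquad X=u-(1-r)\ell+L(N_\mu-\mu).
\end{equation}

\begin{lemma}\label{gain}
If $\ell\ge48$, $r\le1$ and $u=\lambda_ys-m_y(1-r)\le3\ell/4$, then
$F_y(s,r)\le12\,\delta e^u/\sqrt{m_y}$.
\end{lemma}

\noindent\emph{Proof.}
We may assume $r\ge0$. Suppose first that $r\le1/8$, so that $\EE X\le-\ell/8$. Comparing
coefficients, $L^2e^L\le2(1+L)h(L)$. Hence
$\mathrm{Var}\,X=r\ell L^2e^L/h(L)\le\ell^2/(2m)$ by Lemma \ref{curve}(ii). Chebyshev's
inequality gives
\[
\EE\chi(X)\le\PP(X-\EE X\ge\ell/16)\le\min\{1,128/m\}\le12/\sqrt m .
\]
Now suppose that $r>1/8$. By Fourier inversion and $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$,
\[
\max_j\PP(N_\mu=j)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mu(1-\cos t)}dt\le\frac1{\sqrt{2\mu}}
\le2\sqrt{\frac{g(L)e^{-L}}m}\le\frac{2\min\{1,L/\sqrt2\}}{\sqrt m}.
\]
By unimodality, $\sum_j\chi(w+jL)\le1+5/L$ for every $w$. Therefore
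$\EE\chi(X)\le2(1+5/\sqrt2)/\sqrt m\le12/\sqrt m$.\hfill\qed

\begin{lemma}\label{block}
If $[b,a]$ is a block, then $\PP(\Gamma_\delta(b,a))\le C_1\delta/\sqrt{m_a}$, where $C_1$ is
an absolute constant.
\end{lemma}

\noindent\emph{Proof.}
Let $T$ be the first $k$ at which the condition in (\ref{Gamma}) holds for some $y$, with
$T=\infty$ if there is none. On $\{T\le n\}$ we have $1+W_T\ge1/\delta$ by (\ref{Wpath}). So
$\PP(T\le n)\le18\delta$, which settles the case $m_a\le48$.

Assume $m_a>48$. Then $\ell\ge48$ and $1+L_a\le\ell/24$. Define $a'$ by
$\sigma_{a'}=\sigma_a+1/\ell$. Lemma \ref{curve} gives
\[
L_{a'}\le\ell/24,\qquad\sigma_{a'}\le\ell/48,\qquad m_{a'}\ge e^{-1/\ell}m_a .
\]
By Lemma \ref{Flem},
\[
U_k=\ell\int_b^{a'}F_y\big(S_k,1-V_k(y)\big)\,d\sigma
\]
is a nonnegative supermartingale. Suppose that $T\le n$, and let $y_0$ be a level for which the
condition holds at time $T$. If $\sigma_y=\sigma_{y_0}+t/\ell$ with $0\le t\le1$, then
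$V_T(y)\le1$, and $\lambda_y(x_y-x_{y_0})\le2t$ by Lemma \ref{curve}(iv). By (\ref{jensen}),
\[
U_T\ge\int_0^1\phi(-2t)\,dt=\frac{10}{27}>\frac13 .
\]
Let $\tau$ be the first $k$ with $\sup_{b\le y\le a'}Z_k(y)\ge e^{2\ell/3}$, or $\infty$ if
there is none. Then $1\le\tau\le T$, and optional sampling gives
\begin{equation}\label{opt}
\PP(T\le n)\le3\,\EE\big(U_\tau\ind{\tau\le n}\big).
\end{equation}
For $y\in[b,a']$, one step increases $\log Z_k(y)$ by at most $\max\{L_y,1/2\}\le\ell/24$. So
$\log Z_\tau(y)\le3\ell/4$ on $\{\tau\le n\}$, and Lemma \ref{gain} applies. Using also
$\ell Z\le3Z\log^+Z+\ell e^{\ell/3}$ and (\ref{Wpath}), we find
\[
U_\tau\le\frac{13\,\delta}{\sqrt{m_a}}\int_b^{a'}\ell Z_\tau\,d\sigma
\le\frac{13\,\delta}{\sqrt{m_a}}\Big(3W_\tau+\frac{\ell^2}{48}e^{\ell/3}\Big)
\le\frac{52\,\delta}{\sqrt{m_a}}\,W_\tau .
\]
The last step holds because $W_\tau\ge e^{2\ell/3}-1\ge e^{\ell/3}\ell^2/18$. The lemma follows
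from (\ref{opt}) and $\EE W_{\tau\wedge n}\le17$.\hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th2}.}
Put $m_\infty=0$. By Lemma \ref{curve}(ii), it suffices to bound $\PP(\Gamma_\delta(0,a))$ by
an absolute constant times $\delta/\sqrt{1+m_a}$ for $a\in[0,\infty]$. This is trivial if
$\ell\le1$, so let $\ell>1$. Define $\bar a$ by $L_{\bar a}=\ell+1$. Then
$1/3\le m_{\bar a}\le2$ and $\bar a^2=h(\ell+1)/\ell\ge1/\delta$.

Suppose that $a\le\bar a$. Cut $[0,a]$ into blocks $[a_{j-1},a_j]$ at the levels where
$1+L=8,16,32,\dots$. Since $\GG_k^{a_j,y}\le\GG_k^{a,y}$, the event $\Gamma_\delta(0,a)$ is
covered by the events $\Gamma_\delta(a_{j-1},a_j)$. By Lemmas \ref{block} and
\ref{curve}(ii),
\[
\PP(\Gamma_\delta(0,a))\le C_1\delta\sum_j\sqrt{\frac{1+L_{a_j}}\ell}
\le5C_1\delta\sqrt{\frac{1+L_a}\ell}\le\frac{5\sqrt2\,C_1\delta}{\sqrt{m_a}} .
\]
As $m_a\ge1/3$, this is the required bound.

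Suppose that $a>\bar a$. If no $\xi_i$ with $i\le k$ lies in $(\bar a,a]$, then
$\GG_k^{\bar a,\bar a}\le\GG_k^{a,y}$ and $x_{\bar a}\le x_y$ for all $y\in[\bar a,a]$. So on
$\Gamma_\delta(0,a)\setminus\Gamma_\delta(0,\bar a)$ there is an $i$ with
$\bar a<\xi_i\le a$ and $A_i\le1$. This has probability at most
$\bar a^{-2}\,\EE\sum_iq_i\ind{A_i\le1}\le\delta$. Since $m_a\le2$, the bound for $a$ follows
from the bound for $\bar a$.\hfill\qed

\section{Proof of Theorem \ref{th3}}\label{s6}

For small $\delta$, the main contribution comes from paths with a bounded number $j$ of large
and nearly equal differences. The different values of $j$ compete for the same conditional
variance, which leads to the maximum of the functions
\[
\kappa_j(r)=\frac{j^je^{-j}}{(j-1)!}\,r^{j-1},\qquad j\ge1,\quad0\le r\le1 .
\]

\begin{lemma}\label{const}
We have $\int_0^1\sup_j\kappa_j(r)\,dr=c_*\le e(e-2)/4<1/2$.
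\end{lemma}

\noindent\emph{Proof.}
We have $\kappa_{j+1}(r)/\kappa_j(r)=r/\rho_j$, where $\rho_j=e(j/(j+1))^{j+1}$ increases from
$\rho_0=0$ to $1$. So the supremum equals $\kappa_j$ on $[\rho_{j-1},\rho_j]$. A primitive of
$\kappa_j$ is $r\kappa_j(r)/j$, and $\kappa_j(1)/j\to0$. Summation by parts shows that the
integral equals
\[
\sum_{j\ge1}\frac{\rho_j\kappa_j(\rho_j)}{j(j+1)}
=\sum_{j\ge1}\frac{j^je^{-j}}{(j+1)!}\,\rho_j^j=c_* .
\]
Here $\rho_1=e/4$. For $j\ge2$, the inequality $\log(1+t)\ge2t/(2+t)$ gives
$\rho_j^j\le e^{-j/(2j+1)}\le e^{-2/5}<e/4$. Finally, integrate the classical identity
$\sum_{j\ge0}j^j(te^{-t})^j/j!=1/(1-t)$ over $[0,1)$ against $d(te^{-t})$. This gives
$\sum_{j\ge1}j^je^{-j}/(j+1)!=e-2$.\hfill\qed

\begin{lemma}\label{count}
Assume $\langle S\rangle_n\le1$. Put $r_i=1-\langle S\rangle_i$ and
$K(t)=\#\{i\le n:\xi_i\ge t\}$. Then, for $t>0$ and $j\ge1$,
\[
\PP(K(t)\ge j)\le\EE\sum_{i=1}^n\PP(\xi_i\ge t|\FF_{i-1})\frac{(r_i/t^2)^{j-1}}{(j-1)!}
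\le\frac{t^{-2j}}{j!}.
\]
\end{lemma}

\noindent\emph{Proof.}
We show by induction on $j$ that, given $\FF_k$, the probability that $\xi_i\ge t$ for at least
$j$ indices $i>k$ is at most $(r_k/t^2)^j/j!$. The case $j=0$ is trivial. For $j\ge1$, split
according to the first such index. As $r_i$ is $\FF_{i-1}$-measurable, the probability is at
most
\[
\EE\Big(\sum_{i>k}\PP(\xi_i\ge t|\FF_{i-1})\frac{(r_i/t^2)^{j-1}}{(j-1)!}\,\Big|\,\FF_k\Big).
\]
Now $\PP(\xi_i\ge t|\FF_{i-1})\le(r_{i-1}-r_i)/t^2$ and
$\sum_{i>k}(r_{i-1}-r_i)r_i^{j-1}\le r_k^j/j$. This completes the induction, and $k=0$ gives
the lemma.\hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th3}.}
Fix an integer $J\ge1$ and $\varepsilon\in(0,1)$, and let $\delta\to0$. The ratio
$\nu=x_y/y=(\ell+m_y)/L_y$ decreases continuously and strictly from $\infty$ to $0$. Denote
its inverse by $y(\nu)$. We have $\nu y^2=e^L-1$ and $L=\ell/\nu+g(L)/(e^L-1)$. Hence,
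uniformly in $0<\nu\le J+1$,
\begin{equation}\label{asy}
y(\nu)^{-2}\sim\frac\nu e\,\delta^{1/\nu}\qquad\text{and}\qquad m_{y(\nu)}\sim\nu .
\end{equation}
In particular, for $1\le j\le J$ we have $y(j)^{-2j}\sim j^je^{-j}\delta$, and
$y(j+O(\ell^{-2}))\sim y(j)$.

\smallskip
\emph{Step 1: the upper bound in (\ref{eq3}).} In this step all error terms depend only on
$\delta$, $J$ and $\varepsilon$. Put $\hat a=y(J+\frac12)$. By Theorem \ref{th2}, Lemma
\ref{curve}(ii) and (\ref{asy}), the levels $y\le a\wedge\hat a$ contribute at most
$C\delta/\sqrt J$ for small $\delta$.

For a level $y>\hat a>1$, the condition $\GG_k^{a,y}\le1$ forces $\xi_i\le y$ and $A_i\le1$
for all $i\le k$. Replace $\xi_i$ by $\xi_i\ind{\xi_i\le a,\,A_i\le1}$, which is again a
supermartingale difference. We may thus assume $\langle S\rangle_n\le1$, and it remains to
estimate the probability of
\[
\Gamma'=\big\{S_k\ge x_y\text{ with }y=\max\{\hat a,\xi_1,\dots,\xi_k\},
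\text{ for some }k\in[1,n]\big\}.
\]
Let $t=\hat a/\ell^2$, $\gamma=\ell^{-1/2}$ and $\eta=(2J+1)/\ell^2$. We discard the events
\[
\{K(t)\ge J+1\},\qquad\Big\{\max_k\sum_{i\le k}\xi_i\ind{\xi_i<t}\ge(J+1)t\Big\},\qquad
\bigcup_{j=1}^J\big\{K\big(y(j-\gamma)/\ell^2\big)\ge j\big\}.
\]
By Lemma \ref{count} and (\ref{fgl}) respectively, the first two have probability
\[
O(t^{-2J-2})=O\big(\ell^{4J+4}\delta^{(J+1)/(J+1/2)}\big)=o(\delta).
\]
By Lemma \ref{count}, the third has probability $O(\ell^{4J}\delta^{1+\gamma/J})=o(\delta)$.

Suppose that $\Gamma'$ occurs, with given $k$ and $y=y(\nu)$, and that no discarded event
occurs. Let $j\le J$ be the number of $i\le k$ with $\xi_i\ge y/\ell^2$. The other
differences add up to at most $\eta y$. So these $j$ differences add up to at least
$(\nu-\eta)y$. Each of them is at most $y$, whence $\nu\le j+\eta$. For small $\delta$ this
excludes $y=\hat a$, so $y$ is one of the differences and $j\ge1$. Since the third event does
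not occur, $\nu>j-\gamma$. Hence each of the $j$ differences is at least
\[
(\nu-\eta-j+1)\,y\ge(1-\gamma-\eta)\,y(j+\eta)\ge t_j:=(1-\varepsilon)y(j)
\]
for small $\delta$. Therefore $\PP(\Gamma')\le\sum_{j\le J}\PP(K(t_j)\ge j)+o(\delta)$.

Since $t_{j+1}/t_j\to0$, we have $\sum_{j\le J}t_j^2\ind{z\ge t_j}\le(1+o(1))z^2$ uniformly in
$z$. The first bound of Lemma \ref{count} and (\ref{asy}) now give
\[
\sum_{j\le J}\PP(K(t_j)\ge j)\le\frac{(1+o(1))\,\delta}{(1-\varepsilon)^{2J}}\,
\EE\sum_{i=1}^n(r_{i-1}-r_i)\max_{j\le J}\kappa_j(r_i).
\]
The $\kappa_j$ are nondecreasing, so the last sum is at most $c_*$ by Lemma \ref{const}. Thus
$\limsup P^*(\delta)/\delta\le(1-\varepsilon)^{-2J}c_*+C/\sqrt J$. Let $\varepsilon\to0$ and
then $J\to\infty$.

\smallskip
\emph{Step 2: the lower bound in (\ref{eq3}).} Fix $n$, take $a=\infty$, and put
$z_j=(1+\varepsilon)y(j)$. A step of type $j$ equals $z_j$ with probability $1/(1+nz_j^2)$, and
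$-1/(nz_j)$ otherwise. It has mean $0$ and variance $1/n$. Let $j(i)$ maximize
$\kappa_j(1-i/n)$ over $j\le J$. At time $i$, use type $j(i)$ if no positive step has occurred
yet. Otherwise use the type of the first positive step.

Suppose that the first positive step is at time $i$, and that there are exactly $j=j(i)$
positive steps in all. Then $\GG_n^{\infty,z_j}=1$. For small $\delta$ we have
$z_j\ge y(j-\ell^{-2})$, and so
\[
S_n\ge jz_j-1/z_J\ge(j-\ell^{-2})z_j\ge x_{z_j}.
\]
Thus $\Gamma_\delta(0,\infty)$ occurs. These events are disjoint for different $i$, and their
probabilities are $(1+o(1))\binom{n-i}{j-1}(nz_j^2)^{-j}$. By (\ref{asy}),
\[
\liminf_{\delta\to0}\frac{P^*(\delta)}\delta\ge(1+\varepsilon)^{-2J}\,\frac1n\sum_{i=1}^n
\Big(\max_{j\le J}\kappa_j(1-i/n)+O(1/n)\Big),
\]
where the implied constant depends only on $J$. Let $n\to\infty$, $\varepsilon\to0$ and
$J\to\infty$, in this order. With Lemma \ref{const}, this proves (\ref{eq3}).

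\smallskip
\emph{Step 3: proof of (\ref{eq4}).} The existence of $\delta_0\in(0,1/e)$ follows from
(\ref{eq3}). For the other two cases, note that on $\Gamma_\delta(b,a)$ there is a $k$ with
$S_k\ge x_b$ and $\GG_k^a\le1$, where $\GG_k^\infty=\langle S\rangle_k$.

Let $\ell\le1$. We follow the proof of Cantelli's inequality. Put
$F(s,r)=((s+1/x_0)^+)^2+r$ for $r\ge0$, and $F=0$ for $r<0$. This function satisfies
(\ref{big}), and (\ref{small}) with $Q=1$ for all $z$. As in Lemma \ref{Flem},
$F(S_k,1-\GG_k^a)$ is a nonnegative supermartingale. By Ville's inequality,
\[
\PP(\Gamma_\delta(b,a))\le\frac{1+x_0^{-2}}{(x_0+1/x_0)^2}=\frac1{1+2\ell}\le e^{-\ell}.
\]

It remains to treat $1\le\ell\le\ell_0:=\log(1/\delta_0)$ with $L_a-L_b\le c_0$. By Theorem
\ref{th1} we may assume $a>0$. By (\ref{tilt}), $F_a(0,1)=\delta\,\EE\chi(X)$ with
$X=L(N_\mu-\mu)$, $L=L_a$ and $\mu=\ell e^L/h(L)$. The law of $X$ extends weakly continuously
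to the compact set of all $(\ell,L)\in[1,\ell_0]\times[0,\infty]$: it is centered normal with
variance $2\ell$ at $L=0$, and the point mass at $-\ell$ at $L=\infty$. None of these laws is
the point mass at $0$. Hence $\EE\chi(X)\le c_1$ for an absolute $c_1<1$. By Lemma
\ref{curve}(i) and (iv), $\lambda_a(x_a-x_b)\le\ell_0c_0$. Lemma \ref{Flem}, (\ref{jensen}) and
Ville's inequality give
\[
\PP(\Gamma_\delta(b,a))\le\frac{c_1\delta}{\phi(-\ell_0c_0)}\le\delta ,
\]
provided that $c_0$ is small enough.\hfill\qed

\section{Proof of Theorem \ref{th4}}\label{s7}

The construction uses the bisection argument which shows that thresholds do not obey a uniform
law of large numbers for martingales; see Rakhlin, Sridharan and Tewari \cite{RST15}.

\medskip
\noindent\emph{Proof of Theorem \ref{th4}.}
We may assume $b>0$. Let $0<p\le1/2$, $n=\lceil p^{-3/2}\rceil$ and $I_0=(b,a)$. At time $i$,
let $z_i$ be the midpoint of $I_{i-1}$. With conditional probability $p$, set $\xi_i=z_i$ and
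let $I_i$ be the open right half of $I_{i-1}$. Otherwise, set $\xi_i=-z_ip/(1-p)$ and let $I_i$
be the open left half. These are martingale differences with $|\xi_i|\le a$.

Let $y$ be the midpoint of $I_n$. If $\xi_i>0$, then $z_i<y$, and step $i$ contributes
$z_i^2p/(1-p)\le2a^2p$ to $\GG_n^y$. If $\xi_i<0$, then $z_i>y$, and it contributes
$z_i^2p^2/(1-p)\le2a^2p^2$. Hence $\EE\,\GG_n^y\le4a^2np^2$, which tends to $0$ as $p\to0$.

On the other hand, each step has conditional variance at least $b^2p$. Stop $S$ when it leaves
$(-M,x)$. By optional sampling, the probability of leaving through the lower end is at most
$(x+a)/M$. The probability of not leaving by time $n$ is at most $(M+x+a)^2/(b^2np)$. Taking
$M$ large and then $p$ small, we obtain $\max_kS_k\ge x$ and $\GG_n^y\le v^2$ with probability
at least $1-\varepsilon$.\hfill\qed

\end{document}
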